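# Sharp uniform in time truncation bounds for inhomogeneous birth and death processes with additional transitions from and to the origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the truncation of a non-explosive inhomogeneous birth and death process with catastrophes and with mass arrivals from the origin. Let $\varepsilon$ be the supremum over time of the probability that the process exceeds the truncation level. If there are no mass arrivals and the catastrophe intensity does not depend on the state (it may vanish), the uniform in time $l_1$ error lies between $2\varepsilon$ and $2\varepsilon+\frac{\varepsilon}{2}\ln\frac1\varepsilon$. The upper bound is best possible for every $\varepsilon$, and it needs neither ergodicity nor bounded intensities. In general, mass arrivals and the state dependence of catastrophes are measured by a constant $\Gamma$. When $\Gamma<\infty$, the bound acquires a factor $1+\Gamma$ and a term determined by the tail of the arrival sizes. We prove matching worst-case lower bounds for both. If this tail also vanishes uniformly in time, truncations converge uniformly in time exactly when the process is tight.

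## 1 Introduction

The subject of this paper is a continuous-time Markov chain $X(t)$, $t\ge0$, on $\{0,1,2,\dots\}$. From a state $i>0$ it moves to $i+1$, $i-1$ or $0$ with intensities $\lambda_i(t)$, $\mu_i(t)$ and $\beta_i(t)$. From the origin it jumps to $n>0$ with intensity $r_n(t)$. We call the transitions with intensities $\beta_i$ *catastrophes*, and those with intensities $r_n$, $n\ge2$, *mass arrivals*. Such chains describe queues that can be emptied at once and restarted by a batch of customers [1, 2].

The distribution $\mathbf p(t)$ of $X(t)$ is usually approximated by the distribution $\mathbf y(t)$ of a truncated chain on $\{0,\dots,N\}$. Put
$$
\Delta_N=\sup_{t\ge0}\|\mathbf p(t)-\mathbf y(t)\|_{l_1},\qquad \varepsilon_N=\sup_{t\ge0}\Pr(X(t)>N).
$$
Every approximation supported on $\{0,\dots,N\}$ has $\Delta_N\ge2\varepsilon_N$. The question is how much larger the error can be.

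Our starting point is Theorem 3 of Zeifman, Korotysheva, Satin, Razumchik, Korolev and Shorgin [1]. It assumes that the total intensities are bounded by $L$ and that the catastrophes give exponential ergodicity with constants $M,a$. It also assumes exponential contraction in a norm with nondecreasing weights $d_n$. After taking the supremum over time, it reads
$$
\Delta_N\le \frac{M\bar R_{N+1}}{a}+\frac{2MLC}{a\,d_N}. \tag{1}
$$
Here $\bar R_{N+1}$ bounds $\sum_{n>N}r_n(t)$, and $C$ is the bound on $\sum_n d_np_n(t)$ given by the weighted contraction. The estimate deteriorates as the intensities grow, and high arrival rates are proposed in [1] as a topic for further work.

Uniform truncation bounds for weakly ergodic birth and death processes appear in [3], and for more general weakly ergodic chains in [4]. Later work on chains with catastrophes includes [5, 6, 7]. To our knowledge, all these bounds rest on ergodicity assumptions. For homogeneous ergodic chains, Glynn and Zheng [8] show that convergence of the stationary distributions of truncations implies uniform in time convergence.

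We prove a bound in which the birth and death intensities enter only through $\varepsilon_N$. Let
$$
\Phi(\varepsilon)=2\varepsilon+\frac\varepsilon2\ln\frac1\varepsilon,\qquad \Phi(0)=0 .
$$
Section 2 defines constants $\Gamma=\rho_0\ge\rho_1\ge\dots$ from the catastrophe and mass arrival intensities alone. Theorem 1 states that, for a non-explosive process with $\Gamma<\infty$,
$$
2\varepsilon_N\le\Delta_N\le(1+\Gamma)\Big[\Phi(\varepsilon_N)+4\min_{0\le K\le N}(K\varepsilon_N+\rho_K)\Big]. \tag{2}
$$
The assumptions of [1] imply $\Gamma<\infty$. Every ordinary birth and death process has $\Gamma=0$, and then (2) becomes $2\varepsilon_N\le\Delta_N\le\Phi(\varepsilon_N)$.

The bound is sharp in the worst case. For $\Gamma=0$, the function $\Phi$ cannot be lowered at any point. The coefficient $(1+\Gamma)/2$ of $\varepsilon\ln(1/\varepsilon)$ is exact for every $\Gamma$ (Theorem 3). The minimum over $K$ has the right order for every distribution of arrival sizes (Theorem 4). Under the first two assumptions of [1] alone, we also obtain $\Delta_N\le(2ML/a)\varepsilon_N$ (Theorem 2). This implies (1) without its first term.

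Several tools are classical. The subtraction of the smallest catastrophe intensity is taken from [1]. The determinant inequalities in Section 4 are a form of the total positivity of Karlin and McGregor [9]; compare the hazard rate orderings in [10]. We also use Siegmund duality [11] in its pathwise form [12]. The proof of Theorem 2 uses a killed chain, as in the finite state projection method [13].

Section 2 describes the process. Section 3 collects ergodicity and tail bounds. Section 4 contains the truncation bounds and their sharpness, and Section 5 gives examples. The conclusion lists what remains open.

## 2 Description of the birth and death process

Put
$$
\lambda_0=r_1,\qquad R_n=\sum_{k\ge n}r_k,\qquad \beta_*=\inf_{i\ge1}\beta_i,\qquad \beta^*=\sup_{i\ge1}\beta_i .
$$
We regard $\lambda_0$ as a birth intensity. All intensities, as well as $R_1$ and $\beta^*$, are assumed locally integrable on $[0,\infty)$, and the process is assumed non-explosive. We use only that $\mathbf p(t)$ is a probability vector whose coordinates are locally absolutely continuous and satisfy the forward system $\mathbf p'=A\mathbf p$, that is,
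$$
\begin{aligned}
p_0'&=-R_1p_0+\mu_1p_1+\sum_{i\ge1}\beta_ip_i,\\
p_i'&=r_ip_0+1_{\{i\ge2\}}\lambda_{i-1}p_{i-1}+\mu_{i+1}p_{i+1}-(\lambda_i+\mu_i+\beta_i)p_i,\qquad i\ge1 .
\end{aligned} \tag{3}
$$
Differential relations hold almost everywhere. We write $\|\cdot\|$ for the $l_1$ norm, $\mathbf e_i$ for the unit vectors and $x^+=\max(x,0)$. For probability vectors, $\|\mathbf x-\mathbf z\|=2\sum_j(x_j-z_j)^+$.

Fix $N\ge1$. As in [1], the truncated process $X_N$ is obtained by deleting all transitions that leave $\{0,\dots,N\}$. Its distribution solves $\mathbf y'=A_N\mathbf y$, and we start it from $\min(X(0),N)$. Finite vectors are extended by zeros. Write
$$
P_j(t)=\Pr(X(t)\ge j),\qquad T(t)=P_{N+1}(t).
$$

For a nonnegative function $f$ define
$$
b(t,s)=\exp\Big(-\int_s^t\beta_*(u)\,du\Big),\qquad \langle f\rangle=\sup_{t\ge0}\int_0^tb(t,s)f(s)\,ds .
$$
The constants in (2) are
$$
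\Gamma=\rho_0=\langle\kappa\rangle,\quad\text{where }\kappa=\max\{R_2,\ \beta^*-\beta_*\},\qquad \rho_K=\langle R_{K+1}\rangle\quad(K\ge1). \tag{4}
$$
Thus $\Gamma=0$ means that there are no mass arrivals and that $\beta_i(t)$ does not depend on $i$. If
$$
b(t,s)\le Me^{-a(t-s)},\qquad 0\le s\le t, \tag{5}
$$
for some $M,a>0$, then $\langle f\rangle\le(M/a)\sup f$. Condition (5) is the exponential ergodicity assumption of [1]. It is imposed below only where stated.

## 3 Ergodicity and tail bounds

We repeatedly use the following standard **comparison principle**. Let $B(t)$ be a finite, locally integrable matrix with nonnegative off-diagonal entries. Its Cauchy operator is nonnegative, so $\mathbf x'\ge B\mathbf x$ and $\mathbf x(0)\ge0$ imply $\mathbf x(t)\ge0$.

Let $A^*$ and $A_N^*$ be obtained from $A$ and $A_N$ by subtracting $\beta_*$ from each entry of row $0$. Then
$$
\mathbf p'=A^*\mathbf p+\beta_*\mathbf e_0,\qquad \mathbf y'=A_N^*\mathbf y+\beta_*\mathbf e_0 .
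$$
The matrix $A_N^*$ has nonnegative off-diagonal entries and column sums $-\beta_*$. Hence its Cauchy operator satisfies the ergodicity bound of [1]:
$$
\|U_N^*(t,s)\|=b(t,s). \tag{6}
$$

Introduce the difference operator
$$
(\mathcal Lx)_j=\lambda_{j-1}(x_{j-1}-x_j)+\mu_j(x_{j+1}-x_j),\qquad j\ge1 .
$$
Summing the first $j$ equations of (3) gives
$$
P_j'=(\mathcal LP)_j+R_{\max(j,2)}\,p_0-\sum_{i\ge j}\beta_ip_i\ \le\ (\mathcal LP)_j-\beta_*P_j+R_{\max(j,2)} . \tag{7}
$$
When the comparison principle is applied to $\mathcal L$ on $K<j\le N$, nonnegative boundary values at $K$ and $N+1$ act as nonnegative forcing terms.

Inequality (7) gives a way to estimate $\varepsilon_N$. Suppose that constants $g_j\ge0$, $j\ge K$, and a locally integrable function $\omega\ge0$ satisfy
$$
g_K\ge1,\qquad g_j\ge P_j(0),\qquad (\mathcal Lg)_j+R_{\max(j,2)}\le\beta_*g_j+\omega\quad(j>K). \tag{8}
$$
Fix $t_0$ and $n>N\ge K$, and put $\eta_n=\max_{t\le t_0}P_{n+1}(t)$. The functions
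$$
x_j(t)=g_j+\eta_n+\int_0^tb(t,s)\omega(s)\,ds-P_j(t)
$$
satisfy $x_j'\ge(\mathcal Lx)_j-\beta_*x_j$ for $K<j\le n$. Their initial and boundary values on $[0,t_0]$ are nonnegative, so $x_{N+1}\ge0$ there. By Dini's theorem, $\eta_n\to0$. This proves the following statement.

**Proposition 1.** *Under (8), $\varepsilon_N\le g_{N+1}+\langle\omega\rangle$ for all $N\ge K$.*

## 4 Truncation bounds

### 4.1 Arbitrary birth and death intensities

Assume $\Gamma<\infty$, and write $\varepsilon=\varepsilon_N$ and $c=\kappa+\beta_*$. We derive (2) in five steps.

**Step 1. Separating the additional transitions.** Let $B_N$ be the transposed intensity matrix on $\{0,\dots,N\}$ formed from the births and deaths alone. Let $\Pi$ move all mass above $N$ to $N$. Define $G$ by
$$
G\mathbf e_0=(\kappa-R_2)\mathbf e_0+\sum_{n\ge2}r_n\mathbf e_n,\qquad 
G\mathbf e_i=(\beta_i-\beta_*)\mathbf e_0+(c-\beta_i)\mathbf e_i\quad(i\ge1).
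$$
This matrix is nonnegative, with column sums $\kappa$. A comparison of columns shows that, for $\mathbf x$ supported on $\{0,\dots,N\}$,
$$
A_N^*\mathbf x=(B_N-c)\mathbf x+\Pi G\mathbf x-R_{N+1}x_0(\mathbf e_N-\mathbf e_0).
$$

Define an auxiliary vector $\mathbf v$ on $\{0,\dots,N\}$ by
$$
\mathbf v'=(B_N-c)\mathbf v+\Pi G\mathbf p+\beta_*\mathbf e_0,\qquad \mathbf v(0)=\mathbf y(0).
$$
It is nonnegative, and $\|\mathbf v\|'=c(1-\|\mathbf v\|)$, so it is a probability vector. Moreover,
$$
(\mathbf v-\mathbf y)'=A_N^*(\mathbf v-\mathbf y)+\Pi G(\mathbf p-\mathbf v)+R_{N+1}v_0(\mathbf e_N-\mathbf e_0).
$$
By (6), $\|\mathbf v-\mathbf y\|\le\Gamma\sup_t\|\mathbf p-\mathbf v\|+2\rho_N$. Therefore
$$
\Delta_N\le(1+\Gamma)\sup_t\|\mathbf p(t)-\mathbf v(t)\|+2\rho_N. \tag{9}
$$

Put $V_j=\sum_{i\ge j}v_i$ and $S_j=\sum_{i\ge j}(G\mathbf p)_i\in[0,\kappa]$. By (7) and the definition of $\mathbf v$, both $P$ and $V$ solve
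$$
x_j'=(\mathcal Lx)_j-cx_j+S_j,\qquad 1\le j\le N.
$$
Hence $H=P-V$ satisfies
$$
H_j'=(\mathcal LH)_j-cH_j,\quad H_j(0)=0\quad(1\le j\le N),\qquad H_0=0,\quad H_{N+1}=T. \tag{10}
$$
In particular, $0\le H_j\le\varepsilon$ and $v_j-p_j=H_{j+1}-H_j$ for $0\le j\le N$.

If $\varepsilon=0$, then $\mathbf v=\mathbf p$. If $\varepsilon=1$, then $\|\mathbf p-\mathbf v\|\le2=\Phi(1)$. In both cases (2) follows from (9), so we assume $0<\varepsilon<1$.

**Step 2. Two systems above a level $K$.** Fix $0\le K\le N$. For $K<j\le N$ let
$$
\begin{aligned}
Z_j'&=(\mathcal LZ)_j-\beta_*Z_j, & Z_j(0)&=P_j(0), & Z_K&=1, & Z_{N+1}&=0,\\
F_j'&=(\mathcal LF)_j-cF_j, & F_j(0)&=0, & F_K&=0, & F_{N+1}&=T.
\end{aligned}
$$
Set $F_j=0$ for $j<K$. The $Z_j$ are the tail probabilities of a birth and death process on $\{K,\dots,N\}$ that also jumps to $K$ with intensity $\beta_*$. They therefore lie in $[0,1]$ and are nonincreasing in $j$.

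The comparison principle gives $F\ge0$. The function $x=\varepsilon(1-Z)-F$ satisfies $x'\ge\mathcal Lx$ and has nonnegative initial and boundary values. Hence
$$
0\le F_j\le\varepsilon(1-Z_j),\qquad K\le j\le N+1. \tag{11}
$$

We also have, for $K\le j\le N+1$,
$$
V_j-Z_j\le\begin{cases}\rho_0,&K=0,\\ \varepsilon+\rho_K,&K\ge1.\end{cases} \tag{12}
$$
For $K=0$, take $x_j=Z_j+\int_0^tb(t,s)\kappa(s)\,ds-V_j$ and use $S_j\le\kappa$. For $K\ge1$, take $x_j=Z_j+\varepsilon+\int_0^tb(t,s)R_{K+1}(s)\,ds-P_j$ and use (7) and $V_j\le P_j$. In each case $x'\ge\mathcal Lx-\beta_*x$ with nonnegative initial and boundary values, which proves (12).

**Step 3. Determinant inequalities.** We claim that, for $K\le i<j\le N+1$,
$$
Z_iF_j\ge Z_jF_i,\qquad Z_i(\varepsilon-F_j)\ge Z_j(\varepsilon-F_i). \tag{13}
$$
Let $\Psi$ be either $F$ or $\varepsilon-F$. Then $\Psi_j'=(\mathcal L\Psi)_j-c\Psi_j+\chi$, where $\chi=0$ or $\chi=c\varepsilon$, respectively. Put $W_{ij}=Z_i\Psi_j-Z_j\Psi_i$. For $K<i<j\le N$,
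$$
\begin{aligned}
W_{ij}'={}&\lambda_{i-1}(W_{i-1,j}-W_{ij})+\mu_i(W_{i+1,j}-W_{ij})\\
&+\lambda_{j-1}(W_{i,j-1}-W_{ij})+\mu_j(W_{i,j+1}-W_{ij})-(c+\beta_*)W_{ij}+\chi(Z_i-Z_j).
\end{aligned}
$$
The last term is nonnegative. On the boundary, $W_{ii}=0$ and $W_{i,N+1}=Z_i\Psi_{N+1}\ge0$. Also $W_{Kj}$ equals $F_j$ or $\varepsilon(1-Z_j)-F_j$, and both are nonnegative by (11). Initially $W_{ij}$ equals $0$ or $\varepsilon(Z_i-Z_j)$. The comparison principle, applied to the system indexed by pairs, proves (13).

**Step 4. The logarithmic estimate.** Fix $t$. Let $m$ be the smallest index greater than $K$ with $Z_m+F_m\le\varepsilon$. It exists because $Z_{N+1}+F_{N+1}=T\le\varepsilon$. We show that
$$
\sum_{j=K}^{m-1}(F_{j+1}-F_j)^++Z_m\le\tfrac12\Phi(\varepsilon). \tag{14}
$$

For $K\le j<m$ we have $Z_j+F_j>\varepsilon$, and so $Z_j>0$. If $Z_j=Z_{j+1}$ for such a $j$, then (13) forces $F_j=F_{j+1}$. Thus the polygon through the points $(Z_j,F_j)$, $K\le j\le m$, is the graph of a continuous function $f$ on $[Z_m,1]$.

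On a nondegenerate link of the polygon, the intercept $\tau=f(u)-uf'(u)$ is
$$
\tau=\frac{Z_jF_{j+1}-Z_{j+1}F_j}{Z_j-Z_{j+1}},
$$
and (13) says that $0\le\tau\le\varepsilon$.

There is a unique $u_0\in[Z_m,Z_{m-1})$ with $u_0+f(u_0)=\varepsilon$, and $-f'<1$ on the link $[Z_m,Z_{m-1}]$. Redefine $f(u)=\varepsilon-u$ on $[0,u_0]$. The left side of (14) is then at most $\int_0^1(-f')^+du$. The new function still has $0\le\tau\le\varepsilon$. By (11) and the choice of $u_0$,
$$
(\varepsilon-u)^+\le f(u)\le\varepsilon(1-u).
$$
Consequently $h=1-f/\varepsilon$ satisfies $h(0)=0$, $h(1)=1$ and $u\le h(u)\le\min(1,u/\varepsilon)$.

Since $\tau h\ge0$ and $\tau h=\tau-\tau f/\varepsilon\ge\tau-f$, we get
$$
(-f')^+=\frac{(\tau-f)^+}{u}\le\frac{\tau h}{u}=\varepsilon hh'+\varepsilon\,\frac{h(1-h)}{u}.
$$
The product $h(1-h)$ is at most $(u/\varepsilon)(1-u/\varepsilon)$ on $[0,\varepsilon/2]$, at most $1/4$ on $[\varepsilon/2,1/2]$, and at most $u(1-u)$ on $[1/2,1]$. Therefore
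$$
\int_0^1(-f')^+du\le\frac\varepsilon2+\varepsilon\Big(\frac38+\frac14\ln\frac1\varepsilon+\frac18\Big)=\tfrac12\Phi(\varepsilon),
$$
which is (14).

**Step 5. The contribution of the low states.** For $K=0$ we have $H=F$. For $K\ge1$ we prove
$$
\sum_{j=0}^N\big[(H-F)_{j+1}-(H-F)_j\big]^+\le\frac{(K+1)\varepsilon}{2}. \tag{15}
$$
Fix $t$. For $0\le j\le N+1$, let $\xi^j(s)$, $0\le s\le t$, be a walk started at $j$ and absorbed at $0$ and $N+1$. From $1\le i\le N$ it steps down with intensity $\lambda_{i-1}(t-s)$ and up with intensity $\mu_i(t-s)$. Drive all the walks by the same independent Poisson processes, one for each site and direction. Almost surely no two of these jump together. Hence the walks stay ordered, and two walks that meet stay together.

If $\xi^j$ reaches $N+1$ at a time $\sigma_j\le t$, put
$$
\Theta_j=T(t-\sigma_j)\exp\Big(-\int_{t-\sigma_j}^tc(u)\,du\Big).
$$
Otherwise put $\Theta_j=0$. By (10), the process $\exp(-\int_{t-s}^tc)\,H_{\xi^j(s)}(t-s)$, stopped at absorption, is a bounded martingale. Thus $H_j(t)=\mathsf E\Theta_j$. The same argument for $F$, with stopping at $K$ or $N+1$, gives
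$$
H_j(t)-F_j(t)=\mathsf E\big[\Theta_j1_{\{j\le J\}}\big],
$$
where $J\le N$ is the largest $j$ for which $\xi^j$ visits $\{0,\dots,K\}$.

At a moment when $\xi^J\le K$, the ordered walks $\xi^0,\dots,\xi^J$ occupy at most $K+1$ sites, and none has reached $N+1$. Walks that share a site at that moment have the same $\Theta_j$. So the sequence $\Theta_j1_{\{j\le J\}}$, $0\le j\le N+1$, changes its value at most $K+1$ times. It lies in $[0,\varepsilon]$ and begins and ends with $0$. Its positive increments therefore sum to at most $(K+1)\varepsilon/2$. Jensen's inequality gives (15).

We now combine the steps. With $m$ as in Step 4,
$$
\tfrac12\|\mathbf p-\mathbf v\|=\sum_{j=0}^N(v_j-p_j)^+\le\sum_{j<m}(H_{j+1}-H_j)^++Z_m+(V_m-Z_m).
$$
By (12), (14) and (15), $\|\mathbf p-\mathbf v\|$ is at most $\Phi(\varepsilon)+2\rho_0$ for $K=0$, and at most $\Phi(\varepsilon)+(K+3)\varepsilon+2\rho_K$ for $K\ge1$. In both cases it is at most $\Phi(\varepsilon)+4K\varepsilon+2\rho_K$. Substituting this in (9) and using $\rho_N\le\rho_K$, we obtain the main result.

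**Theorem 1.** *Let the process satisfy the assumptions of Section 2, with $\Gamma<\infty$. For every initial distribution and every $N\ge1$,*
$$
2\varepsilon_N\le\Delta_N\le(1+\Gamma)\Big[\Phi(\varepsilon_N)+4\min_{0\le K\le N}(K\varepsilon_N+\rho_K)\Big].
$$
*In particular, if $\Gamma=0$, then $\Delta_N\le2\varepsilon_N+\frac{\varepsilon_N}{2}\ln\frac1{\varepsilon_N}$.*

Letting first $N$ and then $K$ tend to infinity gives a criterion.

**Corollary 1.** *Suppose that $\Gamma<\infty$ and $\rho_K\to0$. Then $\Delta_N\to0$ if and only if the family $\{X(t)\}_{t\ge0}$ is tight.*

To treat the mean, write $X=\min(X,N)+(X-N)^+$. If $\Gamma=0$, then $\mathbf v=\mathbf y$, so $\mathsf E\min(X,N)-\mathsf EX_N=\sum_{j=1}^NH_j\in[0,N\varepsilon_N]$. This yields the next statement.

**Corollary 2.** *Whenever $\mathsf EX(t)<\infty$,*
$$
|\mathsf EX(t)-\mathsf EX_N(t)|\le\tfrac12N\Delta_N+\mathsf E(X(t)-N)^+ .
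$$
*If $\Gamma=0$, then*
$$
0\le\mathsf EX(t)-\mathsf EX_N(t)-\mathsf E(X(t)-N)^+\le N\varepsilon_N .
$$
*In that case the means converge uniformly in time if and only if $\{X(t)\}_{t\ge0}$ is uniformly integrable.*

### 4.2 Bounded intensities

The logarithm disappears when the intensities of return from above $N$ are controlled. Put
$$
\nu_N=\max\Big\{\mu_{N+1}+\beta_{N+1},\ \sup_{i>N}\beta_i\Big\}-\beta_* .
$$
Let $\hat A$ be the corner of $A^*$ with indices $0,\dots,N$. Define $\mathbf x$ by
$$
\mathbf x'=\hat A\mathbf x+\beta_*\mathbf e_0,\qquad x_j(0)=p_j(0)\quad(j\le N).
$$
Both $\mathbf y$ and the first $N+1$ coordinates of $\mathbf p$ solve this system with additional nonnegative terms. Hence $0\le\mathbf x\le\min(\mathbf p,\mathbf y)$, and $\|\mathbf p-\mathbf y\|\le2\zeta$, where $\zeta=1-\|\mathbf x\|$.

Summing the equations for $\mathbf x$, and using the equality in (7), we find
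$$
\zeta'=-\beta_*\zeta+\lambda_Nx_N+R_{N+1}x_0,\qquad 
T'\ge-(\beta_*+\nu_N)T+\lambda_Np_N+R_{N+1}p_0 .
$$
Thus $(\zeta-T)'\le-\beta_*(\zeta-T)+\nu_NT$, with $\zeta(0)=T(0)$. Integration gives (16) below.

Suppose also that the total intensity of leaving each state is at most $L$ and that (5) holds. Then $\nu_N\le L-\beta_*$ and $a\le L$, so
$$
1+\int_0^tb(t,s)\nu_N(s)\,ds\le b(t,0)+L\int_0^tb(t,s)\,ds\le\frac{ML}{a}.
$$
We have proved the following.

**Theorem 2.** *Under the assumptions of Section 2, for all $t\ge0$,*
$$
\|\mathbf p(t)-\mathbf y(t)\|\le2T(t)+2\int_0^tb(t,s)\nu_N(s)T(s)\,ds. \tag{16}
$$
*If the total intensities are at most $L$ and (5) holds, then*
$$
2\varepsilon_N\le\Delta_N\le\frac{2ML}{a}\,\varepsilon_N .
$$

In the setting of (1), $\varepsilon_N\le C/d_{N+1}$. Theorem 2 therefore gives $\Delta_N\le2MLC/(a\,d_{N+1})$, which improves (1).

### 4.3 Sharpness

The lower bounds are built from *moves*. A move transfers a fraction $\theta\in[0,1]$ of the probability of a state to a neighbouring state. It acts on both $\mathbf p$ and $\mathbf y$, except that moves between $N$ and $N+1$ leave $\mathbf y$ unchanged.

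For $\theta<1$, a move is produced by giving one birth or death intensity the value $-\delta^{-1}\ln(1-\theta)$ for a time $\delta$. The case $\theta=1$ is a limit. Each coordinate changes monotonically during a move, and fixed bounded intensities acting at the same time alter the result by $O(\delta)$. Hence a finite scheme of moves, and the maximum of $T$ along it, can be approximated arbitrarily well by processes with bounded intensities.

In the schemes below $T\le\varepsilon$, and $T$ does not increase after the last move. Starting with a slightly smaller $\varepsilon$ ensures that the approximating process has $\varepsilon_N\le\varepsilon$.

**The basic scheme.** Let $n\ge1$ and $N\ge2n+4$. Suppose that $p_N=y_N=w>\varepsilon$ and that all other states above $1$ are empty. A *stage* $(\tau,\theta)$ has two parts:

1. Make $p_{N+1}=\tau$ by a move between $N$ and $N+1$.
2. Move the fraction $\theta$ of the mass at $N$ down to the lowest unused state among $2,3,\dots$.

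Write $u=y_N$ and $f=p_N+p_{N+1}-u$. The stage is possible if $\tau\le u+f$. It leaves the excess $y_j-p_j=\theta(\tau-f)$ at the newly used state $j$, and it maps
$$
(u,f)\mapsto\big((1-\theta)u,\ f+\theta(\tau-f)\big).
$$

Begin with the stage $(\varepsilon,1/2)$. It leaves the excess $\varepsilon/2$ and gives $(u,f)=(w/2,\varepsilon/2)$. Next perform $n$ times the pair of stages
$$
(0,\alpha),\quad\Big(\varepsilon,\frac{\alpha}{1+\alpha}\Big),\qquad\text{where }\alpha=\tanh\frac{\ln(w/\varepsilon)}{2n}.
$$
Each pair restores $f=\varepsilon/2$ and multiplies $u$ by $(1-\alpha)/(1+\alpha)=(\varepsilon/w)^{1/n}$. Its second stage leaves the excess $\alpha\varepsilon/2$. That stage is possible, because just before it $u\ge(1+\alpha)\varepsilon/2$ and $f=(1-\alpha)\varepsilon/2$. After the last pair $u=f=\varepsilon/2$. Finish with the stage $(\varepsilon,1)$, which leaves the excess $\varepsilon/2$.

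Call the states used in stages with $\tau=\varepsilon$ *marked*. Their total excess is
$$
q_n=\varepsilon+\frac{n\alpha\varepsilon}{2}\ \longrightarrow\ \varepsilon+\frac\varepsilon4\ln\frac w\varepsilon\qquad(n\to\infty). \tag{17}
$$
If we first move all the mass from $0$ to $N$, then $w=1$, and the final error is at least $2q_n\to\Phi(\varepsilon)$.

**Repetition with catastrophes.** Fix $\gamma>0$, an integer $\ell\ge1$, and numbers $0<\varepsilon<w<1/(2\ell)$. Choose $n$ so that $q=q_n\ge\frac\varepsilon4\ln\frac w\varepsilon$. Move all the mass to state $1$ and perform the following cycle $\ell$ times:

1. Move the fraction $w/p_1$ of the mass at $1$ to $N$.
2. Run the basic scheme, with the same fractions as above.
3. Switch on catastrophes at the marked states only, for a short time and with integrated intensity $\gamma/\ell$.
4. Return all the mass above $1$ to state $1$.

Put $\eta=y_0-p_0$. We claim that $p_0\le kw$ and $0\le\eta\le kq$ after $k\le\ell$ cycles. If this holds, then $p_1\ge1/2$. Part 1 of the next cycle gives $p_N=w$ and $y_N=w-\eta w/p_1\in[w-2\ell qw,\,w]$. By linearity, the marked excess after part 2 lies in $[(1-2\ell w)q,\,q]$. Part 3 adds the fraction $1-e^{-\gamma/\ell}$ of this excess to $\eta$, and adds at most $w$ to $p_0$. The claim follows by induction.

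After the $\ell$ cycles, perform parts 1 and 2 once more. Adding the excesses at the origin and at the marked states gives
$$
\|\mathbf p-\mathbf y\|\ge\big[1+\ell(1-e^{-\gamma/\ell})\big](1-2\ell w)\,\frac\varepsilon2\ln\frac w\varepsilon .
$$
Here $\Gamma\le\int_0^\infty\kappa\,dt=\gamma$. All operations can be made arbitrarily fast, so we may also add $1$ to every $\beta_i$. Divide by $\varepsilon\ln(1/\varepsilon)$, and let $\varepsilon\to0$, then $w\to0$, then $\ell\to\infty$. The right side tends to $(1+\gamma)/2$.

The function $\Phi$ increases on $[0,1]$. Theorem 1 therefore supplies the matching upper bounds, with $K=0$ for $\gamma=0$ and $K=1$ otherwise.

**Theorem 3.** *Let $D(\varepsilon,\gamma)$ be the supremum of $\Delta_N$ over all $N$ and all processes without mass arrivals for which $\Gamma\le\gamma$ and $\varepsilon_N\le\varepsilon$. Then $D(\varepsilon,0)=\Phi(\varepsilon)$ for every $0<\varepsilon<1$. For every $\gamma\ge0$,*
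$$
D(\varepsilon,\gamma)\sim\frac{1+\gamma}{2}\,\varepsilon\ln\frac1\varepsilon\qquad(\varepsilon\to0).
$$
*Both statements remain true if the supremum is restricted to processes with bounded intensities, $\beta_*\equiv1$ and $X(0)=0$.*

**Mass arrivals.** Now let $\beta_i\equiv1$ and $X(0)=0$, and let $r_n$, $n\ge2$, be arbitrary constants with $R_2\le1$. Then $\Gamma=R_2$ and $\rho_K=R_{K+1}$ for $K\ge1$. For $0<\varepsilon<1$ put
$$
\Omega(\varepsilon)=\min_{K\ge0}(K\varepsilon+\rho_K).
$$
For bounded intensities, (6) also holds for $A^*$. So deleting the arrivals above $N$ changes $\mathbf p(t)$ by at most $2R_{N+1}$ in norm, whatever the births and deaths, and does not change $\mathbf y$. For large $N$ we may therefore delete them. The basic scheme, run quickly, then gives an error arbitrarily close to $\Phi(\varepsilon)$.

Let $K$ be the largest integer with $\rho_K\ge K\varepsilon$. Then $\Omega(\varepsilon)\le2(K+1)\varepsilon$. If $K=0$, this is at most $\Phi(\varepsilon)$, and nothing more is needed. If $K\ge1$, take $N$ so large that $\sum_{K<n\le N}r_n\ge K\varepsilon/2$. Use births and deaths only for the following moves at the times $k/K$, $k=1,\dots,K$:

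- For odd $k$, collect the mass of $K+1,\dots,N$ at $N$. Move the amount $\varepsilon/8$ of $p_N$ to $N+1$. Then move all the mass of $k+1,\dots,N$ to $k$.
- For even $k$, move all the mass of $k+1,\dots,N+1$ to $k$.

No move involves the origin. Hence $p_0$ and $y_0$ solve the same equation, and $p_0=y_0\ge1/2$. In each interval of length $1/K$, the states $K+1,\dots,N$ accumulate mass at least $(K\varepsilon/4)(1-e^{-1/K})\ge\varepsilon/8$. So the moves are possible.

Between the moves, $(\mathbf y-\mathbf p)'=-(\mathbf y-\mathbf p)$. By induction, just before an odd step $k$ the difference $\mathbf y-\mathbf p$ is supported on $\{1,\dots,k-1\}$. That step creates the excess $\varepsilon/8$ at $k$, and later moves do not alter it. Thus
$$
\|\mathbf p(1)-\mathbf y(1)\|\ge2\cdot\frac K2\cdot\frac{\varepsilon}{8e}\ge\frac{\Omega(\varepsilon)}{32e}.
$$
Since $32e<100$, there is room for the approximations. For $N\ge1/\varepsilon$, the minimum defining $\Omega$ is attained at some $K\le N$, so Theorem 1 gives the upper bound in the next statement.

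**Theorem 4.** *Let $\beta_i\equiv1$ and $X(0)=0$. Fix constants $r_n$, $n\ge2$, with $R_2\le1$, and fix $0<\varepsilon<1$. Let $D_N$ be the supremum of $\Delta_N$ over all bounded birth and death intensities for which $\varepsilon_N\le\varepsilon$. For all sufficiently large $N$,*
$$
\tfrac1{100}\max\{\Phi(\varepsilon),\Omega(\varepsilon)\}\le D_N\le2\Phi(\varepsilon)+8\Omega(\varepsilon).
$$

As $\varepsilon\to0$, this worst-case error has order $\varepsilon\ln(1/\varepsilon)$ if $r_n$ decays exponentially. It has order $\varepsilon^{s/(1+s)}$ if $R_K\asymp K^{-s}$ with $s>0$.

## 5 Examples

In all the examples $X(0)=0$.

### 5.1 No common bound on the intensities

**Example 1.** Consider the $M_t/M_t/\infty$ queue, with $\lambda_i=\lambda(t)$ for $i\ge0$ and $\mu_i=i\mu(t)$. Allow any catastrophe intensity $\beta(t)\ge0$, and suppose that $\lambda(t)\le\mu(t)$. Without catastrophes, $X(t)$ is Poisson with mean at most $1$, and catastrophes only remove customers. Hence $\varepsilon_{10}<1.01\cdot10^{-8}$. Since $\Gamma=0$, Theorem 1 gives
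$$
\Delta_{10}<1.2\cdot10^{-7}.
$$
This holds however large $\lambda$ and $\mu$ are, and whether or not the queue is weakly ergodic.

**Example 2.** Take the additional transitions of Examples 1 and 3 in [1]:
$$
\beta_n(t)=2+\cos2\pi t+\frac1n,\qquad r_n(t)=\frac{1+\sin2\pi t}{4^n}\quad(n\ge2).
$$
Allow any birth and death intensities admitted in Section 2 with $\lambda_n(t)\le\mu_{n+1}(t)/2$ for $n\ge0$.

Here $\kappa=1$, and (5) holds with $M=e^{1/\pi}$ and $a=2$. So $\Gamma<0.7$ and $\rho_K\le4^{-K}/2$ for $K\ge1$. Condition (8) holds with $K=0$, $g_j=2^{-j}$ and $\omega=0$, whence $\varepsilon_N\le2^{-N-1}$. Theorem 1 with $N=30$ and $K=15$ gives
$$
\Delta_{30}\le1.7\,(2+15.5\ln2+64)\,2^{-31}<7\cdot10^{-8}.
$$
Unlike (1), this estimate does not grow with the size of the birth and death intensities.

**Example 3.** The condition $\Gamma<\infty$ cannot be dropped from Corollary 1. Let $\lambda_0=1$, and suppose there are no deaths and no mass arrivals. For $i\ge1$ put
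$$
\lambda_i(t)=2^i1_{\{t\ge i\}},\qquad \beta_i(t)=1+2^i1_{\{i-1\le t<i\}} .
$$
State $i$ cannot be reached before time $i-1$. From then on, $p_i'\le2^{i-1}p_{i-1}-2^ip_i$. Induction gives $p_i\le2^{-i}$, so the process is tight.

For $t\ge N$ the truncated chain is homogeneous, and
$$
y_N(t)\to\prod_{i=0}^{N-1}(1+2^{-i})^{-1}>e^{-2}.
$$
Hence $\Delta_N\ge e^{-2}-2^{-N}$, although $\beta_*\equiv1$ and $\rho_K=0$ for all $K\ge1$.

### 5.2 Bounded intensities

**Example 4.** In Examples 2 and 4 of [1], $\beta_n$ is as in our Example 2 and $r_n(t)=(1+\sin2\pi t)n^{-10}$. The birth intensities are at most $30$, and the total intensities are bounded by some $L$.

Condition (8) holds with $K=\lceil N/2\rceil$, $g_j=(30/31)^{j-K}$ and $\omega=R_{K+1}$. Thus $\varepsilon_N=O(N^{-9})$. Conversely, $p_0'\ge1-4p_0$ gives $p_0\ge1/4$. Then $T'\ge R_{N+1}/4-LT$ gives
$$
T(1)\ge\tfrac14e^{-L}\sum_{n>N}n^{-10}.
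$$
By Theorem 2, the exact order of the error is $\Delta_N\asymp N^{-9}$.

No choice of weights in (1) attains this order. Indeed, $d_NT(1)\le\sum_{n>N}d_np_n(1)\to0$, which forces $d_N=o(N^9)$.

## 6 Conclusion

When $\Gamma<\infty$, the uniform truncation error is controlled by the tail probability and the additional transitions, regardless of the size of the birth and death intensities. When $\Gamma=0$, the worst possible error for a given tail probability is known exactly.

The bounds take an estimate of $\varepsilon_N$ as input, and the sharpness results concern the worst case over a class of processes. The constant $4$ in Theorem 1, and the dependence of its last term on $\Gamma$, are not claimed to be optimal. Finding the exact worst-case error for $\Gamma>0$, and extending the method to batch arrivals from every state, remain open.
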